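# Unfolded Laplacian Spectral Embedding of Sparse Networks: A Sharp Threshold for Stability

Claude

*Autonomous unpublished manuscript*

## Abstract

The snapshots of a dynamic network are often too sparse for their normalized Laplacians to concentrate. The stability theorem of Ezoe, Matsumoto and Hisano for unfolded Laplacian spectral embedding (ULSE) excludes this situation by requiring expected degrees of order $\rho n=\omega(\log n)$. We determine what happens without that requirement. With $T$ snapshots, the same unregularized estimator keeps its error rate $(\rho n)^{-1/2}$ however slowly $\rho n$ diverges, provided the informative singular values lie below $(T-2)/\sqrt T$. This constant is sharp: above it, the embedding is inconsistent whenever $\rho n=o(\log n)$. We also find the threshold for $\rho n\sim\gamma\log n$, a step function of $\gamma$ defined by a variational problem over trees. The guarantee below $(T-2)/\sqrt T$ has a finite sample form that needs no block or low rank structure and allows polynomially many snapshots. Finally, a change to the last step of the method removes the equal degree condition from longitudinal stability.

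## 1 Introduction

Contacts, transactions and citations are commonly recorded as a sequence of graphs on one node set. A *dynamic embedding* turns such a sequence into one vector per node and time. These vectors can be compared only if equal behavior leads to equal positions, both within a snapshot (*cross-sectional stability*) and between snapshots (*longitudinal stability*).

Gallagher, Jones and Rubin-Delanchy [8] made these requirements precise and verified them for the unfolded adjacency matrix. Ezoe, Matsumoto and Hisano [5] carried the construction over to normalized Laplacians. Their main theorem concerns the estimator ULSE-n1 in a block model with $n$ nodes, a fixed number $T$ of snapshots and edge probabilities of order $\rho$. It places the embedding within $O((\rho n)^{-1/2})$ of a stable target if the informative singular values lie below $\sqrt T$ and $\rho n=\omega(\log n)$.

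The last hypothesis is restrictive, since a finer time resolution leaves fewer edges in each snapshot. It also looks unavoidable. When $\rho n=o(\log n)$, every snapshot contains many isolated edges. Each adds a zero eigenvalue to its Laplacian, and the operator norm bound on which [5] rests becomes false.

We show that the embedding can survive this failure, and we identify when it does. The edges that spoil concentration form a forest, even after the snapshots are superposed. On a forest, an unfolded Laplacian has no singular value below $(T-2)/\sqrt T$. Independent snapshots therefore regularize one another, with no trimming and no tuning parameter.

Our contributions are as follows.

- We find the sharp condition for stability of ULSE-n1 throughout the range $\rho n\to\infty$, apart from boundary cases (Theorem 1). Theorem 1 of [5] is the case $\rho n/\log n\to\infty$.
- We prove a finite sample bound for general edge probability matrices, valid once degrees exceed a constant and for $T$ up to any fixed power of $n$ (Theorem 2).
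- We compute the limits of the smallest singular values of the unfolded Laplacian (Theorem 3).
- We obtain longitudinal stability without matching degrees in the same sparse regimes (Proposition 1).

## 2 Problem Setup and Stability Requirements

### 2.1 Sparse Dynamic Networks

The data are symmetric matrices $A^{(1)},\dots,A^{(T)}\in\{0,1\}^{n\times n}$. As in [5], the entries $A^{(t)}_{ij}\sim\mathrm{Bernoulli}(P^{(t)}_{ij})$ are independent over $i\le j$ and $t\in[T]$. Let $d_i^{(t)}=\sum_jA^{(t)}_{ij}$ and $D^{(t)}=\mathrm{diag}(d_i^{(t)})$. A tilde marks the population version of a quantity, computed from $P^{(t)}$ instead of $A^{(t)}$. We write $\nu=\rho n$, where $\rho\in(0,1]$.

**Assumption A.** For some $\beta>0$, we have $P^{(t)}_{ij}\le\rho$ and $\tilde d_i^{(t)}\ge\beta\nu$ for all $i,j,t$.

The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, $\|\cdot\|_F$ the Frobenius norm, and $x_+=\max(x,0)$. "With high probability" (w.h.p.) means with probability tending to one.

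### 2.2 Stability Conditions

Matrices $Y^{(1)},\dots,Y^{(T)}\in\mathbb R^{n\times d}$ may have the following properties.

1. **Cross-sectional stability:** $P^{(t)}_{i:}=P^{(t)}_{j:}$ implies $Y^{(t)}_{i:}=Y^{(t)}_{j:}$.
2. **Longitudinal stability:** $P^{(t)}_{i:}=P^{(s)}_{i:}$ implies $Y^{(t)}_{i:}=Y^{(s)}_{i:}$.

We speak of longitudinal stability *under matching degrees* if the second implication holds whenever $\tilde D^{(t)}=\tilde D^{(s)}$. Following [5], we ask that an estimator converge to a target with these properties.

### 2.3 Dynamic Stochastic Block Model (DSBM)

Each node independently draws a trajectory label $z_i\in[K]$ with positive probabilities $\pi_1,\dots,\pi_K$, and $P^{(t)}_{ij}=\rho B^{(t)}_{z_iz_j}$. The numbers $T$ and $K\ge2$ and the symmetric matrices $B^{(t)}\in(0,1]^{K\times K}$ are fixed. This is the model of [5] with $B^{(t)}$ indexed by trajectories, so trajectories that share a community at time $t$ have equal rows in $B^{(t)}$. Assumption A holds with $\beta=\min_{k,l,t}B^{(t)}_{kl}$. We condition on the labels, whose frequencies converge to $\pi$ almost surely.

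Put
$$
\delta_k^{(t)}=\sum_l\pi_lB^{(t)}_{kl},\qquad \delta=\min_{k,t}\delta^{(t)}_k,\qquad \bar N^{(t)}_{kl}=\frac{\sqrt{\pi_k\pi_l}\,B^{(t)}_{kl}}{\sqrt{\delta_k^{(t)}\delta_l^{(t)}}}.
$$
The smallest expected degree is then $(\delta+o(1))\nu$. The *community level singular values* $\bar\lambda_1\le\dots\le\bar\lambda_K$ are those of $[I-\bar N^{(1)}\mid\cdots\mid I-\bar N^{(T)}]$.

## 3 Unfolded Laplacian Spectral Embedding

### 3.1 ULSE-n1 with Isolated Nodes

Define
$$
N^{(t)}=(D^{(t)})^{-1/2}A^{(t)}(D^{(t)})^{-1/2},\qquad \mathcal L=[I-N^{(1)}\mid\cdots\mid I-N^{(T)}].
$$
We read $0^{-1/2}$ as $0$, so an isolated node has a zero row in $N^{(t)}$. This is the limit obtained by replacing $D^{(t)}$ with $D^{(t)}+\epsilon I$ and letting $\epsilon\downarrow0$.

Let $\sigma_1\le\dots\le\sigma_n$ be the singular values of $\mathcal L$, with left singular vectors $u_1,\dots,u_n$. Set $U=[u_2,\dots,u_{d+1}]$ and $\Sigma=\mathrm{diag}(\sigma_2,\dots,\sigma_{d+1})$. Let $V^{(t)}$ be the $t$th block of the corresponding right singular vectors. When $\sigma_2>0$, ULSE-n1 returns $\hat Y^{(t)}=V^{(t)}\Sigma^{1/2}-U\Sigma^{-1/2}$. Since $V^{(t)}=(I-N^{(t)})U\Sigma^{-1}$,
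$$
\hat Y^{(t)}=-N^{(t)}G,\qquad G=U\Sigma^{-1/2}.\tag{1}
$$
We will work with
$$
H=\frac1T\mathcal L\mathcal L^\top=\frac1T\sum_t(I-N^{(t)})^2,\tag{2}
$$
whose eigenvalues are $h_j=\sigma_j^2/T$.

### 3.2 The Population Embedding

We recall two observations of [5]. First, (1) gives
$$
\tilde Y^{(t)}_{i:}=-(P^{(t)}_{i:}\mathbf 1)^{-1/2}P^{(t)}_{i:}(\tilde D^{(t)})^{-1/2}\tilde G .
$$
Hence, for every orthogonal $W$, the matrices $\tilde Y^{(t)}W$ are cross-sectionally stable, and longitudinally stable under matching degrees.

Second, in the DSBM let $\mathcal S$ be the space of vectors that are constant on each trajectory class. The matrix $\tilde N^{(t)}$ vanishes on $\mathcal S^\perp$. In the basis of normalized class indicators, its restriction to $\mathcal S$ converges to $\bar N^{(t)}$. So $\tilde{\mathcal L}$ has the singular value $\sqrt T$ on $\mathcal S^\perp$, and its $K$ singular values on $\mathcal S$ converge to $\bar\lambda_1,\dots,\bar\lambda_K$.

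## 4 Theoretical Guarantees

We first state the threshold theorem and the lemmas behind it. We then remove the matching degree condition and explain where the threshold comes from. Proofs are in the appendix.

### 4.1 Stability Guarantees for ULSE-n1

Section 4.3 defines a nondecreasing function $\kappa$ on $[0,\infty]$. It also defines a set $\Gamma\subset(0,1/(2\delta)]$ of possible jump points, which accumulates only at $0$. The function satisfies
$$
\kappa(\gamma)=\begin{cases}(T-2)_+/\sqrt T,&\gamma=0,\\ \sqrt{T-1},&1/4<\gamma\delta\le1/2,\\ \sqrt T,&\gamma\delta>1/2.\end{cases}\tag{3}
$$

**Theorem 1 (Sharp stability threshold for ULSE-n1).** *Consider the DSBM with $\bar\lambda_1<\bar\lambda_2$ and $\bar\lambda_K<\sqrt T$, and let $d=K-1$. Suppose that $\rho n\to\infty$ and $\rho n/\log n\to\gamma\in[0,\infty]$. There are constants $C,c>0$ for which the following hold.*

*(a) Let $\bar\lambda_K<\kappa(\gamma)$. Then w.h.p. $\sigma_2>0$ and, for some orthogonal $W$, the matrices $Y^{(t)}=\tilde Y^{(t)}W$ satisfy*
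$$
\max_t\|\hat Y^{(t)}-Y^{(t)}\|_F\le C(\rho n)^{-1/2}.
$$
*They are cross-sectionally stable, and longitudinally stable under matching degrees. If $\gamma=\infty$, the bound holds almost surely for all large $n$.*

*(b) Let $\bar\lambda_K>\kappa(\gamma)$ and $\gamma\notin\Gamma$. Then w.h.p. either $\sigma_2=0$, so that the embedding is undefined, or*
$$
\max_t\|\hat Y^{(t)}-Y^{(t)}\|\ge c
$$
*for all targets $Y^{(t)}=\tilde Y^{(t)}W$ with $W$ orthogonal. If no $\bar\lambda_k$ equals $\kappa(\gamma)$, this conclusion extends to all cross-sectionally stable targets.*

The spectral hypotheses in the first sentence are exactly those of [5, Theorem 1]. By (3), they suffice as soon as the smallest expected degree exceeds $(\frac12+\epsilon)\log n$. Below $\frac12\log n$ a stronger signal is needed, but $\bar\lambda_K<\sqrt T-2/\sqrt T$ is always enough. The next theorem gives this last statement in finite sample form and without the block model.

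**Theorem 2 (Convergence of ULSE-n1 at every sparsity level).** *Let Assumption A hold, and let $r\ge1$, $g>0$ and $1\le d\le n-2$. Suppose that the numbers $\tilde h_j=\tilde\sigma_j^2/T$ satisfy*
$$
\tilde h_2-\tilde h_1\ge g,\qquad \min\{\tilde h_{d+2},\,(1-2/T)_+^2\}-\tilde h_{d+1}\ge g.\tag{4}
$$
*There are $C,c>0$, depending only on $\beta,g,r$, such that the following holds when $\rho n\ge C$. With probability at least $1-Ce^{-c\rho n}-CTn^{-r}$, we have $\sigma_2>0$ and, for some orthogonal $W$,*
$$
\max_t\|\hat Y^{(t)}-\tilde Y^{(t)}W\|_F\le C\,T^{-1/4}(\rho n)^{-1/2}.
$$

The factor $T^{-1/4}$ is the scale of the embedding itself. The matrices $P^{(t)}$ may have any rank, so degree corrected, mixed membership and kernel models satisfying Assumption A and (4) are covered.

The proof isolates the part of each snapshot that does not concentrate. Call node $i$ *atypical at time $t$* if $d_i^{(t)}\notin[\tilde d_i^{(t)}/4,\,9\tilde d_i^{(t)}/4]$. Call an edge of snapshot $t$ *exceptional* if one of its ends is atypical at time $t$. Let $R^{(t)}$ agree with $N^{(t)}$ on exceptional edges and vanish elsewhere, and define $E^{(t)}$ and $H_R$ by
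$$
N^{(t)}=\tilde N^{(t)}+R^{(t)}+E^{(t)},\qquad H_R=\frac1T\sum_t(I-R^{(t)})^2.\tag{5}
$$
Let $h_R$ be the smallest eigenvalue of $H_R$. In Lemmas 1, 2, 4 and 5, Assumption A holds, $\nu\ge C$, and constants depend only on $\beta,g,r$.

**Lemma 1 (Deviation bound off the exceptional edges).** *There is an event $\mathcal E$ of probability at least $1-CTn^{-r}$ on which, for all $t$:*

1. $\sum_i\big(\sqrt{d_i^{(t)}}-\sqrt{\tilde d_i^{(t)}}\big)^2\le8n$;
2. *$R^{(t)}$ has at most $10n/\nu^2$ nonzero rows;*
3. $\|E^{(t)}\|\le C\nu^{-1/2}$.

The matrix $R^{(t)}$ can have norm one. However, it lives on few nodes, whereas $\tilde N^{(t)}$ is spread over all of them, so their spectra barely interact.

**Lemma 2 (Splitting of the spectrum).** *On $\mathcal E$, for all $j\le n$,*
$$
\min(\tilde h_j,h_R)-C\nu^{-1/2}\le\min(h_j,1)\le\tilde h_j+C\nu^{-1/2}.\tag{6}
$$

It remains to bound $h_R$ from below. The key step is deterministic and places no restriction on the edge weights.

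**Lemma 3 (Forest inequality).** *Let $M_1,\dots,M_m$ be real symmetric matrices of the same size. Form the multigraph with one edge $\{i,j\}$ for each $t$ and $i\le j$ such that $(M_t)_{ij}\ne0$. Suppose it has no cycle, where loops and pairs of parallel edges count as cycles. Then*
$$
\sum_{t=1}^m(I-M_t)^2\succeq\frac{(m-2)_+^2}{m}\,I .
$$

**Lemma 4 (Exceptional edges form a forest).** *For $\mathcal T\subseteq[T]$, the exceptional edges of the snapshots in $\mathcal T$ together contain a cycle with probability at most $2|\mathcal T|e^{-c\nu}$. Moreover, for every $T$, with probability at least $1-Ce^{-c\nu}$,*
$$
h_R\ge(1-2/T)_+^2-5/\nu .
$$

The last lemma turns separation from $h_R$ into an error bound for the embedding.

**Lemma 5 (Embedding deviation bound).** *Suppose that $\mathcal E$ holds, that $\tilde h_2-\tilde h_1\ge g$, and that $\min(\tilde h_{d+2},h_R,1)-\tilde h_{d+1}\ge g$. Then $\sigma_2>0$ and the error bound of Theorem 2 holds.*

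### 4.2 Stability Guarantees without Matching Degrees

The second estimator of [5], ULSE-n2, avoids the matching degree condition by aggregating degrees over time. We borrow its normalization for the last step only and keep the matrix $G$ of ULSE-n1. With $D_{\rm av}=T^{-1}\sum_tD^{(t)}$, define
$$
\hat Y^{(t)}_{\rm av}=-(D^{(t)})^{-1/2}A^{(t)}D_{\rm av}^{-1/2}G .
$$

**Proposition 1 (Stability without matching degrees).** *The population version satisfies $(\tilde Y^{(t)}_{\rm av})_{i:}=(\tilde Y^{(s)}_{\rm av})_{j:}$ whenever $P^{(t)}_{i:}=P^{(s)}_{j:}$. Under the hypotheses of Theorem 1(a) or Theorem 2, with the probability and the matrix $W$ given there,*
$$
\max_t\|\hat Y_{\rm av}^{(t)}-\tilde Y_{\rm av}^{(t)}W\|_F\le C\,T^{1/4}(\rho n)^{-1/2}.
$$

For fixed $T$, both conditions of Section 2.2 therefore hold in full, at the same rate. If expected degrees do not change over time, then $\tilde Y_{\rm av}^{(t)}=\tilde Y^{(t)}$.

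### 4.3 Structural Interpretation via Trees

The threshold is set by small trees of low degree nodes whose edges may come from different snapshots. A *trap* $\tau$ consists of the following data:

- a finite tree with at least one edge, with a time in $[T]$ on each edge and a label $k(v)\in[K]$ on each vertex;
- for each *active pair* $(v,t)$, meaning that $v$ meets an edge of time $t$, an integer $m(v,t)$ no smaller than the number of such edges.

The integer $m(v,t)$ represents the degree of $v$ in snapshot $t$. Let $R_\tau^{(t)}$ have entry $(m(v,t)m(v',t))^{-1/2}$ on each edge $\{v,v'\}$ of time $t$, and zeros elsewhere. Let $\sigma(\tau)$ be the smallest singular value of $[I-R_\tau^{(1)}\mid\cdots\mid I-R_\tau^{(T)}]$. The *cost* of $\tau$ and the threshold are
$$
w(\tau)=\sum_{(v,t)\text{ active}}\delta^{(t)}_{k(v)},\qquad
\kappa(\gamma)=\inf\Big(\{\sqrt T\}\cup\{\sigma(\tau):\gamma\,w(\tau)\le1\}\Big).\tag{7}
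$$
The constraint reflects the expected number of copies of $\tau$, which is $n^{1-\gamma w(\tau)+o(1)}$. Let $\Gamma=\{1/w(\tau):\tau\text{ a trap}\}$. Only finitely many costs lie below any given bound, so $\kappa$ is a step function on $(0,\infty)$ with jumps in $\Gamma$.

**Proposition 2 (Values of the threshold).** *The function defined in (7) satisfies (3).*

**Theorem 3 (Limits of the smallest singular values).** *In the DSBM, let $\rho n\to\infty$ and $\rho n/\log n\to\gamma\in[0,\infty]\setminus\Gamma$. Set $\bar\lambda_j=\infty$ for $j>K$. Then, for every fixed $j$,*
$$
\sigma_j\to\min\{\bar\lambda_j,\kappa(\gamma)\}\quad\text{in probability}.
$$

An unbounded number of singular values thus gathers at $\kappa(\gamma)$. An informative singular value above this level is pushed out of the embedding.

## 5 Related Work

The closest result is [5, Theorem 1], whose model, estimator and population identities we use. Unfolded adjacency embedding is due to Jones and Rubin-Delanchy [10]. Its stability theory [8] gives row-wise and distributional conclusions, which we do not pursue, and assumes polylogarithmic degrees. The authors of [8] ask how embeddings that are robust to sparsity can be made stable, and Proposition 1 gives one answer in the sense of Section 2.2. Ezoe and Hisano [4] recently treated a modified adjacency embedding of dense graphs with $T=O(\log^{1/3}n)$.

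For a single sparse graph, separating a regular core from atypical nodes goes back to work including [2, 6]. We use the form of this idea proved by Le, Levina and Vershynin [11]. They also show that a Laplacian regularized at the scale of the average degree concentrates. Theorem 1(b) should therefore be read as a limit of ULSE-n1 and not as an information theoretic one. Zhang and Rohe [15] attribute the failure of unregularized spectral clustering to small dangling trees.

Hoffman, Kahle and Paquette [9] found the transition at degree $\frac12\log n$ for the normalized Laplacian of one Erdős–Rényi graph. The last line of (3) is its dynamic counterpart. They conjectured further transitions at $\frac1k\log n$, and Ducatez and Rivier [3] established transitions of that kind, governed by trees, for the combinatorial Laplacian. Formula (7) follows the same principle.

For multilayer networks, Lei and Lin [12] recover common communities from very sparse layers with a bias adjusted sum of squared adjacency matrices. The matrix $H^{1/2}$ is the power mean Laplacian [13] with exponent two, for which the concentration bounds of [14] need logarithmic degrees. To our knowledge, the forest inequality and the threshold $(T-2)/\sqrt T$ are new.

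## 6 A Worked Example

Take two equally likely communities that never change, with block probabilities $p$ within and $q<p$ between them. Put $\theta=(p-q)/(p+q)$. Then $\bar\lambda_1=0$ and $\bar\lambda_2=\sqrt T(1-\theta)$. For $1\ll\rho n\ll\log n$, ULSE-n1 is therefore consistent if $T\theta>2$ and inconsistent if $T\theta<2$.

The values $p=0.4$ and $q=0.2$ used in the simulations of [5] give $\theta=1/3$. Seven snapshots then suffice however slowly the degrees grow, and five do not. With three snapshots, $\bar\lambda_2=2/\sqrt3<\sqrt2$, so expected degree $(\frac14+\epsilon)\log n$ is enough.

## 7 Conclusion

Logarithmic degrees are not needed for the stability of ULSE-n1. As the network becomes sparser, the level that the informative singular values must stay below falls from $\sqrt T$ to $(T-2)_+/\sqrt T$ and no further, while the error rate is unchanged.

We have not settled the equality case $\bar\lambda_K=\kappa(\gamma)$ or the converse at $\gamma\in\Gamma$. Independence between snapshots is essential to Lemma 4, and persistent edges would require a different analysis.

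# Appendix

## A Notation and Standard Tools

Let $f(x)=2x-x^2$ and $F=I-H=T^{-1}\sum_tf(N^{(t)})$. Likewise let $\tilde F=I-\tilde H$ and $F_R=I-H_R$. Put $\Lambda=\Sigma^2/T$.

Normalized adjacency matrices have norm at most one. Since $0\le R^{(t)}\le N^{(t)}$ entrywise, also $\|R^{(t)}\|\le1$. Assumption A gives $0\le\tilde N^{(t)}_{ij}\le1/(\beta n)$, so each row of $\tilde N^{(t)}$ has norm at most $1/(\beta\sqrt n)$.

We use three known results.

**Chernoff's bound.** Let $X$ be a sum of independent Bernoulli variables with mean $\mu$. Its upper tail at $x\ge\mu$ and its lower tail at $x\le\mu$ are at most $\exp(-x\log(x/\mu)+x-\mu)$. Since $x\log(x/\mu)\ge2x(1-\sqrt{\mu/x})$, it follows that
$$
\mathbb P\big[(\sqrt X-\sqrt\mu)^2\ge s\big]\le2e^{-s}\qquad(s\ge0).\tag{8}
$$

**Finner's inequality [7].** Let $f_1,\dots,f_m\ge0$ be functions of independent random variables, each of which enters at most two of the functions. Then $\mathbb E\prod_if_i\le\prod_i(\mathbb Ef_i^2)^{1/2}$.

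**Concentration after reweighting [11, Theorem 2.1].** Let $A$ be the adjacency matrix of a graph on $n$ nodes with independent edges of probabilities $p_{ij}$. Let $a=\max np_{ij}$ and $r\ge1$. With probability at least $1-n^{-r}$, the following holds for every set of at most $10n/a$ nodes. If the weights of the edges meeting the set are reduced in any way, giving a matrix $A'$ with maximal degree $a'$, then $\|A'-\mathbb EA\|\le Cr^{3/2}(\sqrt a+\sqrt{a'})$, with $C$ absolute.

## B Proof of Theorem 2

### Proof of Lemma 1

We fix $t$, drop it from the notation, and take a union bound at the end. Let $\xi_i=(\sqrt{d_i}-\sqrt{\tilde d_i})^2$. Node $i$ is atypical exactly when $\xi_i>\tilde d_i/4$.

**Step 1: degrees.** Integrating (8) gives $\mathbb Ee^{\xi_i/2}\le3$. Each edge affects at most two degrees, so Finner's inequality gives $\mathbb E\exp(\sum_i\xi_i/4)\le3^{n/2}$. Part 1 therefore fails with probability at most $3^{n/2}e^{-2n}\le e^{-n}$.

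**Step 2: the support of $R$.** Let $\xi_i'=\xi_i\mathbf 1\{i\text{ atypical}\}$ and $\Xi=\sum_i\xi_i'$. By (8), $\mathbb Ee^{\xi'_i/2}\le1+4e^{-\beta\nu/8}$. Finner's and Markov's inequalities give, for large $\nu$,
$$
\mathbb P[\Xi>n/\nu^2]\le\exp\Big(2ne^{-\beta\nu/8}-\frac n{4\nu^2}\Big)\le\exp\Big(-\frac n{8\nu^2}\Big).
$$
Also $\mathbb P[\Xi>0]\le2ne^{-\beta\nu/4}$. Use the first bound if $\nu\le n^{1/3}$ and the second otherwise. In both cases $\Xi\le n/\nu^2$ with probability at least $1-Cn^{-r}$.

An atypical node has $\xi_i\ge1$ and $d_i\le9\xi_i$. The atypical nodes and their neighbors therefore number at most $10\Xi$, which proves part 2.

**Step 3: the remainder.** Let $J$ be the diagonal indicator matrix of the typical nodes, so that $E=JNJ-\tilde N$. There are at most $n/\nu^2$ atypical nodes, and $JAJ$ has degrees at most $9\nu/4$. Apply [11, Theorem 2.1] to the off-diagonal part of $A$. The diagonal contributes at most one to the norm, so $\|JAJ-P\|\le C\sqrt\nu$ outside a further event of probability $n^{-r}$.

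Let $\Omega=JD^{-1/2}\tilde D^{1/2}$. Then $\|\Omega\|\le2$, and $(\Omega_{ii}-1)^2\le4\xi_i/\tilde d_i$ for typical and atypical $i$ alike. We have
$$
E=\Omega\tilde D^{-1/2}(JAJ-P)\tilde D^{-1/2}\Omega+(\Omega\tilde N\Omega-\tilde N).
$$
The first term has norm at most $C\nu^{-1/2}$. The second has norm at most $3\|(\Omega-I)\tilde N\|_F$, and
$$
\|(\Omega-I)\tilde N\|_F^2\le\frac1{\beta^2n}\sum_i\frac{4\xi_i}{\beta\nu}\le\frac{32}{\beta^3\nu}.\qquad\square
$$

**Corollary 1.** *On $\mathcal E$, let $M$ be a matrix with $n$ rows, each of norm at most $a/\sqrt n$. Then*
$$
\max_t\|(N^{(t)}-\tilde N^{(t)})M\|_F\le Ca\nu^{-1/2},\qquad\|(H-\tilde H)M\|_F\le Ca\nu^{-1/2}.\tag{9}
$$

*Proof.* Lemma 1 gives $\|E^{(t)}M\|_F\le Ca\nu^{-1/2}$ and $\|R^{(t)}M\|_F\le\sqrt{10}\,a/\nu$, which proves the first bound. The rows of $\tilde N^{(t)}M$ have norm at most $a/(\beta\sqrt n)$. The second bound now follows from the first and the identity $N^2-\tilde N^2=N(N-\tilde N)+(N-\tilde N)\tilde N$. $\square$

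### Proof of Lemma 2

Put $\eta=\nu^{-1/2}$. Only $10n/\nu^2$ rows of $\tilde N^{(s)}$ can enter the product $R^{(t)}\tilde N^{(s)}$, so $\|R^{(t)}\tilde N^{(s)}\|\le\sqrt{10}/(\beta\nu)$ for all $s,t$. We also have
$$
f(\tilde N+R)=f(\tilde N)+f(R)-\tilde NR-R\tilde N,\qquad f(\tilde N)f(R)=(2I-\tilde N)\,\tilde NR\,(2I-R).
$$
Together with $\|E^{(t)}\|\le C\eta$, these facts give
$$
\|F-\tilde F-F_R\|\le C\eta,\qquad\|\tilde FF_R\|\le C\eta^2 .
$$

Let $Q$ project onto the eigenvectors of $\tilde F$ whose eigenvalues exceed $\eta$ in modulus. Then $\|QF_R\|\le\|\tilde FF_R\|/\eta\le C\eta$. Hence $F_1=\tilde FQ$ and $F_2=(I-Q)F_R(I-Q)$ are within $C\eta$ of $\tilde F$ and $F_R$ respectively. They act on orthogonal subspaces, so the $2n\times2n$ matrices $(F_1+F_2)\oplus0$ and $F_1\oplus F_2$ have the same spectrum.

By Weyl's inequality, the ordered eigenvalues of $H\oplus I$ and $\tilde H\oplus H_R$ differ by at most $C\eta$. For $j\le n$, the $j$th smallest eigenvalue of the first matrix is $\min(h_j,1)$. That of the second lies between $\min(\tilde h_j,h_R)$ and $\tilde h_j$. $\square$

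### Proof of Lemma 3

Root each tree of the forest. For fixed $t$, the edges coming from $M_t$ split the vertices into subtrees, possibly single vertices. Each subtree has a unique vertex closest to the root, its *top*. Let $S_t$ be the diagonal matrix whose entry at $v$ is $+1$ if $v$ has even distance from the top of its subtree, and $-1$ otherwise.

Every edge of $M_t$ joins opposite signs. So $S_tM_t=-M_tS_t$, which says that $S_tM_t$ is antisymmetric.

If $(S_t)_{vv}=-1$, then $v$ is not a top, so the edge from $v$ to its parent comes from $M_t$. This can happen for at most one $t$. Therefore $\sum_tS_t\succeq(m-2)I$.

For a unit vector $x$, these two facts and the Cauchy–Schwarz inequality give
$$
m-2\le\sum_tx^\top S_tx=\sum_t(S_tx)^\top(I-M_t)x\le\sqrt m\,\Big(\sum_t\|(I-M_t)x\|^2\Big)^{1/2}.\qquad\square
$$

### Proof of Lemma 4

**Step 1: counting cycles.** Describe an exceptional cycle of length $\ell\ge1$ by its nodes, the time of each edge, and, for each edge, an end that is atypical at that time. There are at most $(2n|\mathcal T|)^\ell$ descriptions. The $\ell$ edge variables of a description are distinct, so they all equal one with probability at most $\rho^\ell$. Each node meets at most two of the edges, so the description names at least $\ell/2$ distinct pairs $(i,t)$ as atypical.

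Condition on the presence of the $\ell$ edges. The degree of a named pair is still a sum of independent Bernoulli variables, now with mean $\mu\in[\tilde d_i^{(t)},\tilde d_i^{(t)}+2]$. For the pair to be atypical, the square root of its degree must differ from $\sqrt\mu$ by at least $\sqrt{\beta\nu}/2-\sqrt2\ge\sqrt{\beta\nu}/3$. By (8), this has probability at most
$$
q=2e^{-\beta\nu/9}.\tag{10}
$$
By Finner's inequality, all named pairs are atypical with conditional probability at most $q^{\ell/4}$.

The probability of a cycle is thus at most $\min(1,\sum_{\ell\ge1}y^\ell)\le2y$, where $y=2|\mathcal T|\nu q^{1/4}\le|\mathcal T|e^{-c\nu}$.

**Step 2: the bound on $h_R$.** Let $m=\lceil\nu\rceil$. If $T\le2m$, apply Step 1 and Lemma 3 with $\mathcal T=[T]$.

Otherwise, partition $[T]$ into blocks with sizes between $m$ and $2m$. The expected fraction of times whose block contains a cycle is at most $4me^{-c\nu}$. By Markov's inequality, this fraction is at most $1/m$ with probability at least $1-4m^2e^{-c\nu}$. Apply Lemma 3 to the blocks without a cycle and discard the other terms of $H_R$, which are positive semidefinite. This gives $h_R\ge(1-1/m)(1-2/m)^2\ge1-5/\nu$. Decreasing $c$ absorbs the powers of $m$ in the failure probabilities. $\square$

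### Proof of Lemma 5

Step 2 below is the residual argument of Davis and Kahan [1]. Step 3 follows [5, 10].

**Step 1: separation and delocalization.** By (6), for large $\nu$ we have $|h_j-\tilde h_j|\le g/2$ when $j\le d+1$, and $h_{d+2}\ge\tilde h_{d+1}+g/2$. In particular $h_2\ge g/2$, so $\sigma_2>0$. Moreover, $|h_j-\tilde h_k|\ge g/2$ whenever $k$ belongs to $\{2,\dots,d+1\}$ and $j$ does not.

The rows of $\tilde F=T^{-1}\sum_t\tilde N^{(t)}(2I-\tilde N^{(t)})$ have norm at most $3/(\beta\sqrt n)$. Since $\tilde U=\tilde F\tilde U(I-\tilde\Lambda)^{-1}$, the rows of $\tilde U$ have norm at most $3/(\beta g\sqrt n)$. The rows of $\tilde G=T^{-1/4}\tilde U\tilde\Lambda^{-1/4}$ therefore have norm at most $CT^{-1/4}/\sqrt n$.

**Step 2: subspaces.** We have
$$
(h_j-\tilde h_k)\,u_j^\top\tilde u_k=u_j^\top(H-\tilde H)\tilde u_k.\tag{11}
$$
Summing squares over the pairs $(j,k)$ from Step 1 and applying (9) gives
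$$
\|(I-UU^\top)\tilde U\|_F\le\frac2g\|(H-\tilde H)\tilde U\|_F\le C\nu^{-1/2}.
$$
Let $W$ be an orthogonal polar factor of $\tilde U^\top U$, and let $s_k\in[0,1]$ be the singular values of $\tilde U^\top U$. Then
$$
\|U-\tilde UW\|_F^2=2\sum_k(1-s_k)\le2\sum_k(1-s_k^2)=2\|(I-UU^\top)\tilde U\|_F^2\le C/\nu .
$$

**Step 3: scaling.** We have $\tilde U^\top U\Lambda-\tilde\Lambda\tilde U^\top U=\tilde U^\top(H-\tilde H)U$ and $\tilde U^\top U-W=\tilde U^\top(U-\tilde UW)$. Hence $\|W\Lambda-\tilde\Lambda W\|_F\le C\nu^{-1/2}$.

The entries of this matrix are $W_{kl}(\Lambda_{ll}-\tilde\Lambda_{kk})$, and $x\mapsto x^{-1/4}$ is Lipschitz on $[g/2,\infty)$. So $\|W\Lambda^{-1/4}-\tilde\Lambda^{-1/4}W\|_F\le C\nu^{-1/2}$, and
$$
\|G-\tilde GW\|_F=T^{-1/4}\big\|(U-\tilde UW)\Lambda^{-1/4}+\tilde U(W\Lambda^{-1/4}-\tilde\Lambda^{-1/4}W)\big\|_F\le CT^{-1/4}\nu^{-1/2}.\tag{12}
$$
Finally, (1) gives
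$$
\hat Y^{(t)}-\tilde Y^{(t)}W=-N^{(t)}(G-\tilde GW)-(N^{(t)}-\tilde N^{(t)})\tilde GW .
$$
Bound the first term by (12) and the second by (9). $\square$

### Completion of the proof

Intersect $\mathcal E$ with the event of Lemma 4. If $5/\nu\le g/2$, then (4) implies the hypotheses of Lemma 5 with $g/2$ in place of $g$. This proves Theorem 2. $\square$

## C Proof of Proposition 2

**The cases with $\gamma\delta>1/4$.** Every trap has at least two active pairs, so $w(\tau)\ge2\delta$. This gives the third line of (3).

Take a single edge whose time and labels attain $\delta$, with $m=1$ at both ends. It has cost $2\delta$ and $\sigma(\tau)=\sqrt{T-1}$. Any trap using only one time has $\sigma(\tau)\ge\sqrt{T-1}$, and any trap using two or more times costs at least $4\delta$. This gives the second line.

**The case $\gamma=0$.** Lemma 3 gives $\kappa(0)\ge(T-2)_+/\sqrt T$. For $T=1$, the single edge attains this bound.

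For $T\ge2$, build a rooted tree of depth $\ell$ with arbitrary labels. Each vertex of depth less than $\ell$ has $4(T-1)$ children at each of the $T-1$ times other than the time of its parent edge. The root uses the times $1,\dots,T-1$. Set $m(v,t)=T^2$ if $v$ has children at time $t$, which is allowed because $4(T-1)\le T^2$. Set $m(v,t)=1$ if $t$ is the time of the parent edge of $v$. Every nonzero entry of $R_\tau^{(t)}$ then equals $1/T$.

Let $x_v=(2(T-1))^{-\mathrm{depth}(v)}$. Each vertex of depth less than $\ell$ has $4(T-1)^2$ children, so each level has squared norm one and $\|x\|^2=\ell+1$. Direct substitution gives
$$
\big((I-R^{(t)}_\tau)x\big)_v=\begin{cases}(1-2/T)\,x_v,&v\text{ has children at time }t,\\-(1-2/T)\,x_v,&t\text{ is the time of the parent edge of }v,\\x_v,&\text{otherwise.}\end{cases}
$$
The last case occurs once at the root and $T-1$ times at each vertex of depth $\ell$. Its total squared contribution is $T$. Therefore
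$$
\sigma(\tau)^2\le\frac{(T-2)^2}{T}+\frac{T}{\ell+1},
$$
and we let $\ell\to\infty$. $\square$

## D Proof of Theorem 3

In this section we work in the DSBM with $\nu\to\infty$ and $\nu/\log n\to\gamma$. Constants may depend on the model and on $\gamma$.

**Lemma 6 (Lower bound).** *For every $\gamma\in[0,\infty]$ and $\epsilon>0$, w.h.p. $\sqrt{Th_R}\ge\kappa(\gamma)-\epsilon$.*

*Proof.* For $\gamma=0$, this follows from Lemma 4 and Proposition 2. For $\gamma=\infty$, an atypical pair exists with probability at most $2Tne^{-\beta\nu/4}$, which is summable in $n$. When there is none, $h_R=1$. Now let $0<\gamma<\infty$.

**Step 1: few atypical neighbors.** Fix an integer $m_0>18/(\beta\gamma)$. Consider the event that, at some time, some node has $m_0$ atypical neighbors other than itself. Condition on the $m_0$ edges and use (10) and Finner's inequality as before. The event has probability at most $Tn\nu^{m_0}q^{m_0/2}\to0$. So w.h.p. every node has at most $m_0$ atypical neighbors at each time.

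**Step 2: reduction to very small degrees.** Call $i$ *small at time $t$* if $d_i^{(t)}\le\sqrt\nu$. For large $n$, small nodes are atypical. Let $R_0^{(t)}$ keep the entries of $N^{(t)}$ whose two ends are both small. Dropping $t$, define
$$
\Phi_{ij}=N_{ij}\mathbf 1\{i\text{ atypical},\ j\text{ not small}\}.
$$
Then $0\le R-R_0\le\Phi+\Phi^\top$ entrywise. As in [9, Lemma 4.1], the Cauchy–Schwarz inequality gives
$$
\|\Phi x\|^2\le\sum_{i\text{ atypical}}\ \sum_{j\text{ not small}}A_{ij}\frac{x_j^2}{d_j}\le m_0\nu^{-1/2}\|x\|^2 .
$$
Thus $\|R^{(t)}-R^{(t)}_0\|\le2\sqrt{m_0}\,\nu^{-1/4}$. It suffices to show that w.h.p. $\sum_t(I-R_0^{(t)})^2\succeq\kappa(\gamma)^2I$.

**Step 3: the remaining components.** By Lemma 4, the edges of the matrices $R_0^{(t)}$ together form a forest w.h.p. Each component with an edge is a trap, with $k(v)=z_v$ and $m(v,t)=d_v^{(t)}$. The matrix $\sum_t(I-R_0^{(t)})^2$ is block diagonal. Its smallest eigenvalue is $\sigma(\tau)^2$ on such a component and $T$ on a singleton. It remains to exclude components with $\gamma w>1$.

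Adding an edge raises the cost by at most $2$. A component with $\gamma w>1$ therefore contains a subtree with $1<\gamma w\le1+2\gamma$. This subtree has $b\le w/\delta$ vertices, so there are finitely many possibilities for it with its times and labels.

Fix one of them. It has at most $n^b$ placements that respect the labels, and in each its edges are present with probability at most $\rho^{b-1}$. For an active pair $(v,t)$, consider the number of edges of time $t$ from $v$ to nodes outside the placement. These counts are independent of one another and of the tree edges, and have means $(\delta^{(t)}_{k(v)}+o(1))\nu$. Each must be at most $\sqrt\nu$. By (8), the expected number of such placements is at most
$$
n^b\rho^{b-1}e^{-(w+o(1))\nu}=n^{1-\gamma w+o(1)}\to0.\qquad\square
$$

**Lemma 7 (Upper bound).** *Let $\tau$ be a trap with $\gamma w(\tau)<1$. For every fixed $j$ and $\epsilon>0$, w.h.p. $\sigma_j\le\sigma(\tau)+\epsilon$.*

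*Proof.* Here $\nu=O(\log n)$. Let $\tau$ have $b$ vertices and cost $w$. For $a\in[j]$ and each vertex $v$, choose a set $\mathcal I_{a,v}$ of $\Theta(n)$ nodes with label $k(v)$, with all these sets disjoint.

Fix $a$. A *placement* $\phi$ chooses a node $\phi(v)\in\mathcal I_{a,v}$ for every $v$. It is a *copy* if two conditions hold:

- the edges inside its image, over all times and including loops, are exactly those of $\tau$;
- $d^{(t)}_{\phi(v)}=m(v,t)$ for every active pair.

Given the first condition, the second prescribes a fixed number $m'(v,t)$ of edges of time $t$ from $\phi(v)$ to nodes outside the image. Let $Z$ be the number of copies.

**Step 1: first moment.** Let $\mu_{v,t}=(\delta^{(t)}_{k(v)}+o(1))\nu$ be the expected degree at time $t$ of a node with label $k(v)$. Omit a bounded number of terms from the degree of such a node. Since $\rho\nu\to0$, the remaining sum equals a fixed integer $m$ with probability $(1+o(1))e^{-\mu_{v,t}}\mu_{v,t}^m/m!$. Let $\psi_{v,t}$ be this Poisson probability at $m=m'(v,t)$, so that $\psi_{v,t}=n^{-\gamma\delta^{(t)}_{k(v)}+o(1)}$.

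Let $p_e=\Theta(\rho)$ be the probability of the tree edge $e$. A placement is a copy with probability $(1+o(1))p_\tau$, where
$$
p_\tau=\prod_ep_e\prod_{(v,t)\text{ active}}\psi_{v,t}.
$$
Hence $\mathbb EZ=\Theta(n^bp_\tau)=n^{1-\gamma w+o(1)}$.

**Step 2: second moment.** Let two placements agree exactly on the vertex set $\mathcal V$. They share no other nodes. Condition on all edges inside the union of their images. For both to be copies, all their tree edges must be present. In addition, each distinct active pair must send a prescribed number of edges, at most $m'(v,t)$, out of the union. These counts are independent. Since $\mu_{v,t}\to\infty$, each takes its prescribed value with probability at most $(1+o(1))\psi_{v,t}$. So both placements are copies with probability at most
$$
(1+o(1))\,p_\tau^2\Big(\prod_{e\subseteq\mathcal V}p_e\prod_{(v,t)\text{ active},\,v\in\mathcal V}\psi_{v,t}\Big)^{-1}.
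$$

Pairs with $\mathcal V=\emptyset$ contribute at most $(1+o(1))(\mathbb EZ)^2$ to $\mathbb EZ^2$. A nonempty $\mathcal V$ spans at most $|\mathcal V|-1$ edges, so it contributes at most
$$
(\mathbb EZ)^2\,n^{-|\mathcal V|}\rho^{-(|\mathcal V|-1)}n^{\gamma w+o(1)}\le(\mathbb EZ)^2\,n^{-1+\gamma w+o(1)}.
$$
By Chebyshev's inequality, $Z/\mathbb EZ\to1$ in probability.

**Step 3: the surroundings of a copy.** Call a copy *spoiled* if, at some time $t$, a node outside its image is adjacent to the image and has degree below $\beta\nu/4$. Given that a placement is a copy, the expected number of edges leaving its image is $O(\nu)$. The edges among the outside nodes are independent of all edges meeting the image. By (8), the copy is spoiled with conditional probability $O(\nu e^{-c\nu})$. The expected number of spoiled copies is therefore $o(\mathbb EZ)$. By Markov's inequality and Step 2, w.h.p. there is an unspoiled copy for every $a\in[j]$.

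**Step 4: test vectors.** On the image of an unspoiled copy, $N^{(t)}$ restricts to $R_\tau^{(t)}$. For a node $i$ of the image, column $i$ of $N^{(t)}$ has at most $d_i^{(t)}$ nonzero entries outside the image. Each has square at most $4/(\beta\nu d_i^{(t)})$, so together they have squared norm at most $4/(\beta\nu)$.

Place a unit vector attaining $\sigma(\tau)$ on each of the $j$ disjoint copies. This gives orthonormal vectors $x_1,\dots,x_j$ with $\|\mathcal L^\top x_a-y_a\|=O(\nu^{-1/2})$, where the $y_a$ have disjoint supports and norm $\sigma(\tau)$. The Courant–Fischer theorem yields $\sigma_j\le\sigma(\tau)+O(\nu^{-1/2})$. $\square$

**Completion of the proof.** By Section 3.2, $\tilde\sigma_j\to\min(\bar\lambda_j,\sqrt T)$. Since $\kappa(\gamma)\le\sqrt T$, the lower bound on $\sigma_j$ follows from (6) and Lemma 6.

For the upper bound, work on $\mathcal E$. Consider the vectors in $\mathcal S^\perp$ that vanish at every node indexing a nonzero row of some $R^{(t)}$. They form a space of dimension at least $n-K-10Tn/\nu^2\ge j$, on which $N^{(t)}x=E^{(t)}x$. Hence $h_j\le1+o(1)$, and (6) gives $\sigma_j\le\min(\bar\lambda_j,\sqrt T)+o(1)$. Since $\gamma\notin\Gamma$, every trap allowed in (7) has $\gamma w(\tau)<1$. Lemma 7 therefore applies to each of them, which proves Theorem 3. $\square$

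## E Proof of Theorem 1

**Part (a).** By Section 3.2, $\tilde h_k\to\bar\lambda_k^2/T$ for $k\le K$, and $\tilde h_{K+1}=1$ for large $n$. Since $\bar\lambda_K<\kappa(\gamma)$, Lemmas 1 and 6 show that the hypotheses of Lemma 5 hold w.h.p. for some fixed $g>0$. This gives the error bound. The stability of the target was checked in Section 3.2.

If $\gamma=\infty$, take $r=2$. The failure probabilities in Lemmas 1 and 6 are then summable, and the Borel–Cantelli lemma gives the almost sure statement.

**Part (b).** We work on $\mathcal E\cap\{\sigma_2>0\}$, and limits are in probability. Write $\kappa=\kappa(\gamma)$. By Theorem 3, $h_K\to\kappa^2/T$. For large $n$, the vectors $\tilde u_1,\dots,\tilde u_K$ form an orthonormal basis of $\mathcal S$, so their entries are $O(n^{-1/2})$. From (9) and (11),
$$
(h_j-\tilde h_k)\,u_j^\top\tilde u_k\to0\qquad(j,k\le K).\tag{13}
$$

**Step 1: the population target.** For $j\le K$ we have $h_j\le h_K$, and $\lim h_K<\lim\tilde h_K$. So (13) gives $\tilde u_K^\top U\to0$.

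Let $W$ be orthogonal and put $\epsilon=\max_t\|\hat Y^{(t)}-\tilde Y^{(t)}W\|$. We may assume $\epsilon\le1$, so that the $\hat Y^{(t)}$ have bounded norm. By (1),
$$
-\frac1T\sum_t(2I-N^{(t)})\hat Y^{(t)}=FG=U(I-\Lambda)\Sigma^{-1/2}.
$$
Thus $(I-\Lambda)\Sigma^{-1/2}$ has bounded norm, and $\tilde u_K^\top FG\to0$.

Define the linear map $\Psi(Y)=-T^{-1}\sum_t\tilde u_K^\top(2I-\tilde N^{(t)})Y^{(t)}$. By (9), $\Psi(\hat Y)-\tilde u_K^\top FG\to0$, so $\Psi(\hat Y)\to0$. On the other hand,
$$
\|\Psi(\tilde YW)\|=\|\tilde u_K^\top\tilde F\tilde G\|=(1-\tilde h_K)\,\tilde\sigma_K^{-1/2},
$$
which has a positive limit. Since $\|\Psi(\hat Y)-\Psi(\tilde YW)\|\le3\epsilon$, we obtain $\epsilon\ge c$ w.h.p., uniformly in $W$.

**Step 2: arbitrary stable targets.** Suppose that no $\bar\lambda_k$ equals $\kappa$, and let $\Pi$ project onto $\mathcal S$. Taking $j=K$ in (13) gives $\Pi u_K\to0$. By (9),
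$$
\|\Pi N^{(t)}u_K\|\le\|(N^{(t)}-\tilde N^{(t)})\Pi\|+\|\tilde N^{(t)}\Pi u_K\|\to0 .
$$
The triangle inequality in $\mathbb R^{nT}$ gives $\sqrt T\le\sigma_K+(\sum_t\|N^{(t)}u_K\|^2)^{1/2}$. Hence, w.h.p.,
$$
\max_t\|(I-\Pi)N^{(t)}u_K\|\ge\tfrac12(1-\kappa/\sqrt T).
$$

Nodes with the same trajectory have equal rows in $P^{(t)}$, so the columns of any cross-sectionally stable $Y^{(t)}$ lie in $\mathcal S$. The last column of $\hat Y^{(t)}$ is $-\sigma_K^{-1/2}N^{(t)}u_K$, and $\sigma_K\le\sqrt T$ w.h.p. Therefore
$$
\max_t\|\hat Y^{(t)}-Y^{(t)}\|\ge\max_t\|(I-\Pi)\hat Y^{(t)}\|\ge\tfrac12T^{-1/4}(1-\kappa/\sqrt T).\qquad\square
$$

## F Proof of Proposition 1

Row $i$ of $\tilde Y^{(t)}_{\rm av}$ equals $-(P^{(t)}_{i:}\mathbf 1)^{-1/2}P^{(t)}_{i:}\tilde D_{\rm av}^{-1/2}\tilde G$. It depends on $(i,t)$ only through $P^{(t)}_{i:}$, which proves the first claim.

For the error bound, both theorems place us in the setting of Lemma 5. Let $\Delta^{(t)}=(D^{(t)})^{1/2}D_{\rm av}^{-1/2}$. Then $\hat Y^{(t)}_{\rm av}=-N^{(t)}\Delta^{(t)}G$, and both $\Delta^{(t)}$ and $\tilde\Delta^{(t)}$ have norm at most $\sqrt T$.

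Put $a_i=\big(\sqrt{d_i^{(s)}}\big)_{s\in[T]}$. The number $\Delta^{(t)}_{ii}/\sqrt T$ is the $t$th coordinate of $a_i/\|a_i\|$, which we read as zero if $a_i=0$. We have
$$
\Big\|\frac{a_i}{\|a_i\|}-\frac{\tilde a_i}{\|\tilde a_i\|}\Big\|\le\frac{2\|a_i-\tilde a_i\|}{\|\tilde a_i\|},\qquad\|\tilde a_i\|^2\ge T\beta\nu .
$$
Part 1 of Lemma 1 then gives $\|\Delta^{(t)}-\tilde\Delta^{(t)}\|_F^2\le32Tn/(\beta\nu)$. Now decompose
$$
\tilde Y_{\rm av}^{(t)}W-\hat Y_{\rm av}^{(t)}=N^{(t)}\Delta^{(t)}(G-\tilde GW)+N^{(t)}(\Delta^{(t)}-\tilde\Delta^{(t)})\tilde GW+(N^{(t)}-\tilde N^{(t)})\tilde\Delta^{(t)}\tilde GW .
$$
Recall that the rows of $\tilde G$ have norm at most $CT^{-1/4}/\sqrt n$. Each of the three terms has Frobenius norm at most $CT^{1/4}\nu^{-1/2}$: the first by (12), the second by the bound just proved, and the third by (9). $\square$
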